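# Non-equilibrium driving sets the storage capacity of Markov network classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov jump process whose barriers are controlled by inputs can classify those inputs in its steady state only if it is driven out of equilibrium. We ask how much memory a given amount of driving supports. We consider networks with $L\ge 8$ input edges, arbitrarily many hidden states, unrestricted barriers, and non-equilibrium forces whose magnitudes sum to at most $A$. The capacity is the largest number of patterns that can be labeled in every possible way with margin $\gamma$ in the log-ratio of two output probabilities. For all $0<\gamma<A$, we prove that it equals $L\min\{L,\ \sinh^2(A/2)/\sinh^2(\gamma/2)\}$ up to a factor $O(\ln^2L)$. For $\gamma\ge1$, capacity therefore grows as $Le^{A-\gamma}$ until it saturates near $L^2$. One driven edge suffices to attain this law, and no hidden circuitry can exceed it by more than the logarithmic factor. The upper bound rests on a method, derived from a branched-polymer identity, for sampling random spanning trees from a sparse record of a graph.

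## I. Introduction

Cells must often attach separate responses to many combinations of the same few signals. The table of responses is held in the kinetic rates of a reaction network, and reading it consumes chemical free energy. Kinetic proofreading shows how driving buys accuracy in a single decision [1]. Here we ask how driving limits the *number* of decisions that one network can hold.

Floyd, Dinner, Murugan, and Vaikuntanathan [2] introduced a general setting for this question, in which the steady state of a Markov jump process acts as a trainable classifier. For $D$ inputs that each act on $M$ edges, they bounded the Vapnik–Chervonenkis dimension by $(2M+1)^D$. Separately, they observed that inputs acting on barriers have no effect at equilibrium, and found numerically that accuracy on one task improves as larger forces are allowed. Their capacity bound does not involve the driving, and their study of driving does not address capacity.

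Other work bounds ratios of steady-state probabilities by the work done along paths [3,4], and bounds classification or tracking errors by entropy production [5,6]. Closest to our question, Aslyamov and Esposito [7] bound the number of labelings that a device can realize at a given margin. Their result covers finite times and current observables, which ours does not. The capacity bound it implies is proportional to the number of adjustable parameters and grows with their allowed range, so it gives no restriction when hidden states can be added freely.

In this work we determine the steady-state capacity, up to logarithmic factors, as a joint function of the number of input edges, the total driving, and the margin. The result is independent of the number of parameters and is attained by an explicit network. To our knowledge, no matching upper and lower bounds of this kind were previously known.

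## II. Limit on storage capacity from non-equilibrium driving

We use the parameterization of Ref. [2], with energies in units of $k_BT$. A network is a finite connected graph, possibly with parallel edges. The rate of jumping from $j$ to $i$ along edge $e$ is
$$W_{ij}=e^{E_j-B_e+F_{ij}/2},\qquad F_{ij}=-F_{ji}.$$
The energies $E_j$, barriers $B_e$, and forces $F_{ij}$ are learnable. We constrain only the *total driving*,
$$\sum_e|F_e|\le A .$$

There are $L$ input edges. A pattern $\mathbf x\in\mathbb R^L$ lowers their barriers, $B_e\to B_e-x_e$, as a set of enzyme activities would. The output is read from the steady-state probabilities of nodes 1 and 2. A network realizes labels $y_m=\pm1$ on patterns $\mathbf x^1,\dots,\mathbf x^N$ with *margin* $\gamma>0$ if
$$y_m\ln\frac{\pi_1(\mathbf x^m)}{\pi_2(\mathbf x^m)}\ge\gamma\qquad\text{for all }m. \tag{1}$$
The wrong output then carries at most a fraction $1/(1+e^\gamma)$ of the output probability. Lowering $E_1$ and $E_2$ together makes $\pi_1+\pi_2$ arbitrarily close to 1, which recovers the one-hot readout of Ref. [2].

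The *capacity* $\mathcal C(L,A,\gamma)$ is the largest $N$ for which some list of $N$ patterns has all $2^N$ labelings realized. It is a fat-shattering dimension [8]. The graph may have any size and may change with the labeling.

**Theorem 1.** *Let $L\ge8$ and $0<\gamma<A$, and define*
$$\Lambda=\frac{\sinh^2(A/2)}{\sinh^2(\gamma/2)} .$$
*There is an absolute constant $C_0$ such that*
$$\tfrac1{128}\,L\min\{L,\Lambda\}\ \le\ \mathcal C(L,A,\gamma)\ \le\ C_0\,L\min\{L,\Lambda\}\,\ln^2L. \tag{2}$$
*The lower bound is attained on one fixed graph with a single driven edge. If instead $\gamma\ge A$, then $\mathcal C\le1$.*

Near equilibrium, $\Lambda\approx(A/\gamma)^2$, so capacity is quadratic in the driving. For $\gamma\ge1$, $\Lambda$ is within a constant factor of $e^{A-\gamma}$. We can then invert Equation (2) to find the least driving that stores $N$ patterns. For $L\le N\le L^2/128$,
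$$A_{\min}=\gamma+\ln\frac NL+O(\ln\ln L). \tag{3}$$
The first term is the logarithmic cost of accuracy familiar from proofreading. The second is an additional cost of memory.

> **Box 1: The steady state as an average over undriven spanning trees**
>
> Give edge $e$ the conductance $c_e=e^{-B_e+x_e}$, with $x_e=0$ on non-input edges. Let $\mu$ be the law of a random spanning tree, $\mu(T)\propto\prod_{e\in T}c_e$. It does not involve the forces. Let $F(T\to i)$ be the sum of the forces on $T$ when its edges are directed toward $i$, and set
> $$u_i(T)=e^{A/2+F(T\to i)/2}\in[1,e^A],\qquad U_i=\langle u_i\rangle_\mu .$$
> Every node except the root is the source of exactly one edge of a directed tree. The matrix-tree theorem [9] therefore gives $\pi_i\propto e^{-E_i}U_i$ (see Refs. [3,10] for related forms), and
> $$\ln\frac{\pi_1}{\pi_2}=\ln\frac{U_1}{U_2}-t,\qquad t=E_1-E_2. \tag{4}$$
> Since $|\ln(U_1/U_2)|\le A$, opposite labels require $\gamma\le A$. If $\gamma=A$, they require $u_1=e^A$ and $u_2=1$ on every tree, in which case the output does not depend on the pattern. This proves the last statement of Theorem 1.

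## III. Reaching the limit with a single driven edge

The quantities $v_i=\pi_ie^{E_i}$ behave as voltages in a resistor network, with driven edges acting as batteries [11]. One fast edge with force $A$ holds two nodes at voltages 1 and $e^A$. We use these nodes to power a crossbar memory. Some input edges connect each *row* to the high or the low voltage. Others select which *column* is read. The labels are stored in the conductances between rows and columns.

A column reports a weighted average of row voltages. If it is shared among $d$ rows, raising one of them lifts its voltage from 1 to $1+(e^A-1)/d$. At large margin, a column can therefore distinguish about $e^{A-\gamma}$ rows. At small margin, activating rows in Hadamard patterns gains a further factor of order $\gamma^{-2}$. In Supplementary Section S1 we show that these two effects give each of about $L/4$ columns a capacity of order $\min\{L,\Lambda\}$.

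The same scaling holds for the promiscuous inputs of Ref. [2], where one signal shifts $M$ barriers by the same amount.

**Corollary.** *Suppose that $D\ge2$ signals each act on $M$ edges, with $L=MD\ge8$ and $1\le\gamma<A$. Then the capacity again obeys Equation (2).*

In this regime, promiscuity affects capacity only through the product $MD$, up to the logarithmic factor.

## IV. Hidden states cannot lift the limit

A large hidden network couples the input edges through order $L^2$ effective conductances, each of unlimited range. Counting parameters therefore suggests a capacity near $L^2$ at any driving. To see why this is wrong, note that the averages in Box 1 have relative variance at most $\sinh^2(A/2)$. We show that a label can consequently be read from $O(\Lambda)$ random trees. After the hidden states are eliminated, each tree takes only $O(L\ln L)$ bits to write down.

The difficulty is that the law of the tree changes with the pattern. We need one short record of the network from which a tree can be drawn for any pattern presented later. The following result supplies it.

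**Theorem 2.** *Let $G$ be a graph on $n$ nodes with conductances $c_e$, and let $R_e$ be the effective resistance in $G$ between the ends of $e$. Fix $\rho>0$ and widths $h_e>0$, and put $\kappa=\sum_ec_eh_e$. Draw independent exponential variables $s_e$ with means $1/c_e$. Let $[k_eh_e,(k_e+1)h_e)$, with $k_e$ an integer, be the interval containing $s_e$. The* sketch *lists the edges with $k_eh_e\le\rho R_e$, together with their intervals.*

*The sketch has at most $\rho n+\kappa$ entries on average. There is a fixed rule that takes the sketch and a set $X$ of additional weighted edges on the same nodes, and returns a random tree or reports failure. For every fixed $X$ with $G+X$ connected, the law of its output, averaged over the sketch, is within total variation distance $ne^{-\rho}+\kappa$ of the spanning-tree law of $G+X$.*

Thus $O(n\ln n)$ recorded edges give error $n^{-C}$ for any fixed $C$, whatever the range of the conductances.

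The rule has a mechanical description. Replace each edge by a tether of length $\sqrt{s_e}$. Choose a spanning tree, and lay its tethers out taut in the plane in independent random directions. The weight of the tree is the probability that all the other tethers are slack. These weights sum to exactly 1, so the rule needs no normalizing denominator, which would otherwise introduce a bias. Long tethers are almost never taut and can be forgotten.

The normalization is an instance of the dimensional-reduction formula of Brydges and Imbrie [12]; see also Kenyon and Winkler [13]. Sampling edges by effective resistance is due to Spielman and Srivastava [14], and Durfee et al. [15] preserve the weighted number of spanning trees with about $n^{3/2}$ sampled edges. Unlike those sparsifiers, our sketch is not read as a resistor network. We make no claim that its sampling rule is computationally efficient.

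We prove Theorem 2 in Section S2. In Section S3 we use it to compress an arbitrary labeling into $O(\Lambda L\ln^2L)$ bits, which yields the upper bound.

## V. Discussion

At fixed driving and margin, capacity is nearly linear in the number of input edges. Using all of the order $L^2$ effective couplings at a margin $\gamma\ge1$ takes about $\ln L$ additional units of $k_BT$. Dividing the driving among many reactions gains at most a factor $O(\ln^2L)$ over a single driven step. The upper bound also holds when inputs shift forces, the main input mode of Ref. [2], provided that the total driving is at most $A$ under every pattern (Section S3 G).

The choice of total driving as the resource matters. A cap on each individual force imposes no limit on a network of unrestricted size, since one strong battery can be replaced by a chain of weak ones.

A cap on cycle affinities also permits more than near-linear capacity. Take $r$ copies of our crossbar, each with $\lfloor L/r\rfloor$ input edges, fixed driving $A_0$, margin $\gamma/r$, and the same patterns and labels. Identify output 2 of each copy with output 1 of the next. The log-ratios add across these cut nodes, while every simple cycle has affinity at most $A_0$. With $r\approx L^{1/3}$, Theorem 1 gives a capacity of order at least $L^{4/3}$ for fixed $A_0$ and $\gamma$.

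Several questions remain. We have not closed the factor $\ln^2L$, or determined the capacity at bounded cycle affinity. Our construction uses widely separated time scales and patterns chosen for the purpose, so restricted barriers or natural patterns may give less. Finally, $A$ measures force rather than power, and our results do not constrain the time needed to read a label.

## VI. Methods

We use the following standard results.

**Spanning trees and resistances** [9,16]. Sums of weights of trees directed toward a root are principal minors of the corresponding Laplacian. A Schur complement of a symmetric Laplacian is again a symmetric Laplacian. A random spanning tree contains $e$ with probability $c_eR_e$, and $\sum_ec_eR_e\le n$ on any graph with $n$ nodes. Adding edges cannot increase effective resistances.

**Gaussian fields** [16]. On a connected graph, let $\phi\in\mathbb C^n$ have $\phi_1=0$ and density proportional to $\exp(-\sum_ec_e|\nabla_e\phi|^2)$, where $\nabla_e\phi$ is the difference across $e$. Then $|\nabla_e\phi|^2$ is exponentially distributed with mean $R_e$.

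**Counting signs.** Any $N\ge P$ real polynomials of degree at most $n$ in $P$ variables take at most $(4enN/P)^P$ sign vectors with no zero entry [17]. Any $r$ affine functions on $\mathbb R^p$ take at most $(2r+1)^p$ sign vectors in $\{-,0,+\}^r$.

All constants in $O(\cdot)$ below are absolute.

# Supplementary Material

## S1. Derivation of the lower bound

### A. Independent inputs

Put $a=e^A-1$ and $b=\coth(\gamma/2)$. Then
$$\Lambda=\frac{a^2(b^2-1)}{4(1+a)},$$
and $\gamma<A$ is equivalent to $1+2/a<b$.

Set all $E_i=0$. Join two nodes, *hi* and *lo*, by an edge with force $A$ directed toward *hi*, and leave all other edges undriven. As the conductance of this edge tends to infinity, $v_{hi}/v_{lo}\to e^A$. Normalize $v_{lo}=1$. At every other node, stationarity says that $v_i$ is the conductance-weighted average of its neighbors.

Let $d\ge1$ be an integer and $q\ge1$ a power of two. Let $H$ be a $q\times q$ Hadamard matrix, so that $H_{li}=\pm1$ and $HH^\top=qI$. The network has the following parts.

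- There are $2dq$ rows $(g,i,\sigma)$, with $g\le d$, $i\le q$, and $\sigma=\pm1$. Each has one input edge to *hi* and one to *lo*.
- There are $\lfloor L/4\rfloor$ pairs of columns $(j,1),(j,2)$. Column $(j,o)$ has an input edge to output $o$.
- Column $(j,o)$ is joined to each row $r$ by a conductance $p_{jo}(r)+\delta$, where $p_{jo}$ is a learned probability vector.

A pattern turns each input edge on (conductance $1/\delta$) or off (conductance $\delta$). Pattern $(j,g,l)$ connects column pair $j$ to the outputs, connects the rows $(g,i,H_{li})$, $i\le q$, to *hi*, and connects all other rows to *lo*. All remaining input edges are off. As $\delta\to0$, the rows take the voltages $e^A$ or 1, and $v_o\to\sum_rp_{jo}(r)v_r$.

For each $(j,g)$, collect the desired labels in $\mathbf y\in\{\pm1\}^q$ and set $\boldsymbol\xi=q^{-3/2}H^\top\mathbf y$. Then $H\boldsymbol\xi=\mathbf y/\sqrt q$ and $\|\boldsymbol\xi\|_1\le\sqrt q\,\|\boldsymbol\xi\|_2=1$. Define
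$$p_{j1}(g,i,\sigma)=\frac1d\left[\max(\sigma\xi_i,0)+\frac{1-\|\boldsymbol\xi\|_1}{2q}\right],$$
and define $p_{j2}$ in the same way with $-\boldsymbol\xi$. Each group $g$ has total weight $1/d$. Under pattern $(j,g,l)$, the high rows have weight $(1\pm y_l/\sqrt q)/(2d)$ in the two columns. In the limit,
$$\tanh\!\Big(\tfrac12\ln\frac{\pi_1}{\pi_2}\Big)=\frac{v_1-v_2}{v_1+v_2}=\frac{y_l}{\sqrt q\,(1+2d/a)} .$$
There are finitely many patterns and labelings. Finite conductances therefore achieve margin $\gamma$ whenever
$$\sqrt q\,(1+2d/a)<b. \tag{S1}$$

We can always satisfy this condition with $dq\ge\Lambda/8$. In the following cases, "below" means strictly below.

1. If $a<2$, take $d=1$ and the largest power of two $q$ below $(ab/(a+2))^2$, a number which exceeds 1. Then $q\ge a^2b^2/32\ge\Lambda/8$.
2. If $a\ge2$ and $b>2$, take $d=\lfloor a/2\rfloor\ge a/4$ and the largest power of two $q$ below $b^2/4$. Then $dq\ge ab^2/32\ge\Lambda/8$.
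3. If $b\le2$, take $q=1$ and the largest integer $d$ below $a(b-1)/2$, a number which exceeds 1. Then $d\ge a(b-1)/4\ge\Lambda/(b+1)$.

If $dq>L/8$, repeatedly halve $q$ or replace $d$ by $\lceil d/2\rceil$ until $dq\le L/8$. This preserves Equation (S1) and leaves $dq\ge\min\{\Lambda/8,L/16\}$.

The network uses $4dq+2\lfloor L/4\rfloor\le L$ input edges. Any unused ones are attached as leaves, which do not affect the output. It stores $\lfloor L/4\rfloor dq\ge L\min\{L,\Lambda\}/128$ patterns. ∎

### B. Promiscuous inputs

The upper bound in the Corollary is a special case of Theorem 1. For the lower bound, form two groups of $\lfloor D/2\rfloor$ signals and give the signals within a group equal values. Each group controls at least $L/3$ edges, and hence at least $L/9$ disjoint pairs of edges.

Since $\gamma\ge1$, we have $b<3$. The choice in case 3 above still satisfies Equation (S1), with $q=1$ and $d\ge\Lambda/4$. Reduce $d$ to the number of available pairs if necessary. The rows $(g,1,-1)$ are always low and can be merged with *lo*. It remains to select one row with the first group and one column pair with the second.

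Let the groups take the values $\lambda g$ and $\lambda j$. An input edge of the first group with barrier $\lambda\theta$ has conductance $e^{\lambda(g-\theta)}$. As $\lambda\to\infty$, it becomes a switch that conducts when $g>\theta$. The second group works in the same way.

Join row $g'$ to *hi* through a switch of threshold $g'-\frac12$ in series with a unit conductance. Join it to *lo* through a switch of threshold $g'+\frac12$ in parallel with a conductance $\delta$. Multiply all row–column conductances by $\delta^2$. Taking $\lambda\to\infty$ and then $\delta\to0$, row $g'$ is high exactly when $g'=g$.

Number the column pairs $1,\dots,\ell$. Join column $(j',o)$ to output $o$ through a switch of threshold $j'-\frac12$ in series with a conductance $\delta^{3+\ell-j'}$. The output follows the strongest conducting branch, which is $j'=j$. The previous calculation now applies, and the network stores at least $(L/9)\min\{\Lambda/4,L/9\}$ patterns. ∎

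## S2. Sampling spanning trees with tethers

### A. A normalization identity

Consider a connected graph on $n$ nodes with a function $g_e\in L^1(0,\infty)$ on each edge, and let $\bar g_e(s)=\int_s^\infty g_e$. Normalize Lebesgue measure on $\mathbb C$ so that $\int g(|z|^2)\,dz=\int_0^\infty g$. With $\phi_1=0$, define
$$P_T(g)=\int_{\mathbb C^{n-1}}\prod_{e\in T}g_e(|\nabla_e\phi|^2)\prod_{e\notin T}\bar g_e(|\nabla_e\phi|^2)\,d\phi .$$
If $g_e$ is the probability density of the squared length of tether $e$, this is the weight described in Section IV.

**Lemma 1** (cf. Ref. [12]). *We have $\sum_TP_T(g)=\prod_e\int_0^\infty g_e$. For $g_e(s)=c_ee^{-c_es}$, we have $P_T(g)=\mu(T)$.*

*Proof.* For exponentials, $P_T$ is $\prod_{e\in T}c_e$ times a Gaussian integral. This integral is the reciprocal of the determinant of the reduced Laplacian. The matrix-tree theorem gives $P_T=\mu(T)$, so the identity holds in this case.

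In general, the differences $(\nabla_e\phi)_{e\in T}$ are coordinates with unit Jacobian, and $|\bar g_e|\le\|g_e\|_1$. Hence $|P_T(g)|\le\prod_e\|g_e\|_1$, and both sides of the identity are continuous multilinear forms on $L^1$. The exponentials span a dense subspace of $L^1(0,\infty)$, because a bounded function with vanishing Laplace transform is zero. The identity follows. ∎

For two families $g,g'$ of probability densities, change one edge at a time and apply Lemma 1 with $|g_e-g_e'|$ on that edge. This gives
$$\sum_T|P_T(g)-P_T(g')|\le\sum_e\|g_e-g_e'\|_1. \tag{S2}$$

### B. Proof of Theorem 2

An edge is kept only if $s_e<\rho R_e+h_e$, which has probability at most $c_e(\rho R_e+h_e)$. Summing over edges gives the bound $\rho n+\kappa$.

The rule uses the graph formed by $X$ and the kept edges, and reports failure if this graph is disconnected. Otherwise it gives each kept edge the uniform density on its interval, and each edge of $X$ the density $c_ee^{-c_es}$. It returns $T$ with probability $Q(T)=P_T(g)$. By Lemma 1, this is a probability distribution.

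For the analysis, let $\tilde g_e$ be the true conditional density of $s_e$ given its interval. Define $\tilde Q$ like $Q$, with $\tilde g_e$ in place of the uniform densities. The expected $L^1$ distance between $\tilde g_e$ and the uniform density is the distance between $c_ee^{-c_es}$ and its interval-by-interval average. This is at most $h_e$ times the total variation of the function $c_ee^{-c_es}$, that is, at most $c_eh_e$. By Equation (S2), the averages of $Q$ and $\tilde Q$ are within distance $\kappa$.

Now fix a spanning tree $T$ of $G+X$. The value $\tilde Q(T)$ is zero unless all edges of $T\cap G$ are kept. If they are, multiplying the integrand by the missing factors $\int_{|\nabla_e\phi|^2}^\infty\tilde g_e\le1$ of the discarded edges can only decrease it. After doing so, average over the independent intervals.

- An edge of $G$ outside $T$ contributes $e^{-c_es}$, where $s=|\nabla_e\phi|^2$.
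- An edge of $T\cap G$ contributes $c_ee^{-c_es}$ whenever $s$ lies in a kept interval, and in particular whenever $s\le\rho R_e$.

Therefore
$$\mathbb E\,\tilde Q(T)\ \ge\ \mu(T)\,\Pr\big[\,|\nabla_e\phi|^2\le\rho R_e\ \text{for all }e\in T\cap G\,\big],$$
where $\mu$ and the Gaussian field $\phi$ belong to $G+X$. Each $|\nabla_e\phi|^2$ is exponential with mean at most $R_e$. A union bound gives $\mathbb E\,\tilde Q(T)\ge(1-ne^{-\rho})\mu(T)$ for every $T$. Thus $\mathbb E\,\tilde Q$ is within distance $ne^{-\rho}$ of $\mu$. ∎

## S3. Derivation of the upper bound

Fix $N$ patterns on which every labeling can be realized. We will give each labeling a short description from which three quarters of its labels can be recovered. The decoder knows $L$, $A$, $\gamma$, and the patterns. Throughout, $\varepsilon=1/50$.

### A. A ceiling at arbitrary driving

We begin with a standard parameter count [18]. Take the Schur complement of the rate matrix onto the outputs and the ends of the input edges. This preserves $\pi_1/\pi_2$ and leaves $n\le2L+2$ nodes.

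The remaining parameters are at most $n^2$ input-independent rates, together with $2L$ rates that a pattern multiplies by known factors. By the matrix-tree theorem, the sign of $\pi_1-\pi_2$ is the sign of a polynomial of degree less than $n$ in these $P=O(L^2)$ parameters. There are $L^{O(L)}$ placements of the input edges. Warren's bound gives either $N<P$ or $2^N\le L^{O(L)}(4enN/P)^P$. In both cases,
$$N=O(L^2\ln L). \tag{S3}$$

This proves the upper bound when $\Lambda>L/\ln L$. From now on we assume $1<\Lambda\le L/\ln L$. Since $\sinh(x)/x$ is increasing, we also have $(A/\gamma)^2\le\Lambda$.

Fix a labeling that uses both signs and a network that realizes it. Equation (4) implies $|t|\le A-\gamma$.

### B. Reading a label from a few trees

For a given pattern, let $\hat U_i$ be the mean of $u_i$ over $J$ independent trees drawn from $\mu$. We use separate trees for $i=1$ and $i=2$. Put $S=\ln(\hat U_1/\hat U_2)$. Let $t'=t+\gamma/2$ if $t\ge0$, and $t'=t-\gamma/2$ otherwise, so that $|t'|\le A$.

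**Lemma 2.** *There is an absolute constant $c_1$ such that, for $J=\lceil c_1\Lambda\rceil$ and each pattern $m$, we have $y_m(S-t')\ge\gamma/4$ with probability at least $1-\varepsilon$.*

*Proof.* By exchanging the outputs, we may assume $t\ge0$. We must show that $S\ge t+3\gamma/4$ for a positive label and $S\le t+\gamma/4$ for a negative one.

A variable $u\in[1,e^A]$ with mean $U$ has variance at most $(e^A-U)(U-1)$. Maximizing over $U$ for the first bound below, we obtain
$$\frac{\operatorname{Var}u}{U^2}\le\min\Big\{\sinh^2\frac A2,\ \frac{e^A}U\Big\}.$$
Let $\gamma_0=4\ln(4/\varepsilon)$.

Suppose $\gamma\le\gamma_0$. Each $\hat U_i$ has relative variance at most $\sinh^2(\gamma/2)/c_1=O(\gamma^2/c_1)$. For large $c_1$, Chebyshev's inequality gives $|\ln(\hat U_i/U_i)|\le\gamma/8$ with probability at least $1-\varepsilon/2$. Both claims follow.

Suppose $\gamma>\gamma_0$. Since $\Lambda\ge e^{A-\gamma}$, the relative variance of $\hat U_i$ is at most $1/c_1$ whenever $U_i\ge e^\gamma$. For $c_1\ge8/\varepsilon$, each of the following holds with probability at least $1-\varepsilon/2$:

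- $\hat U_i\ge U_i/2$, provided $U_i\ge e^\gamma$, by Chebyshev's inequality;
- $\hat U_i\le2U_i/\varepsilon$, by Markov's inequality.

For a positive label, $U_1\ge e^{t+\gamma}U_2\ge e^\gamma$. Hence $S\ge t+\gamma-\ln(4/\varepsilon)\ge t+3\gamma/4$.

For a negative label, we use $\hat U_2\ge e^{-\gamma}U_2/2$. This follows from the first item if $U_2\ge e^\gamma$, and from $\hat U_2\ge1$ otherwise. Hence $S\le(t-\gamma)+\gamma+\ln(4/\varepsilon)\le t+\gamma/4$. ∎

### C. Reducing the number of driven edges

We thin the forces by Maurey's sampling argument [19]. Let
$$K=\lceil128(A/\gamma)^2\ln(4J/\varepsilon)\rceil=O(\Lambda\ln L)=O(L).$$
Make $K$ independent draws. Each selects edge $e$ with probability $|F_e|/A$, and selects nothing with the remaining probability. For each selection, place a force $A/K$ on that edge in the direction of $F_e$. Call the resulting forces $F'$. They do not affect $\mu$.

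For a fixed tree and root, $F'(T\to i)/2$ is a sum of $K$ independent terms in $[-A/2K,A/2K]$, with mean $F(T\to i)/2$. By Hoeffding's inequality, it deviates from its mean by more than $\gamma/16$ with probability at most
$$2e^{-K\gamma^2/(128A^2)}\le\frac{\varepsilon}{2J}.$$
Let $S'$ be $S$ computed with $F'$. A union bound over the $2J$ trees gives $|S'-S|\le\gamma/8$ with probability at least $1-\varepsilon$.

Round $t'$ to the nearest multiple $t''$ of $\gamma/16$. The test $\operatorname{sign}(S'-t'')$ then errs with probability at most $2\varepsilon$. Fix one outcome of $F'$ for which this error bound holds on average over the $N$ patterns.

### D. Eliminating the hidden states

Call an edge *special* if it is an input edge or has $F'_e\ne0$. Keep the outputs and the ends of the special edges, a total of $n\le2L+2K+2=O(L)$ nodes. Replace the Laplacian of all other edges by its Schur complement onto these nodes. The reduced graph has $N_e=O(L^2)$ edges.

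This reduction preserves the law of $F'(T\to i)$ for each pattern and each root $i\in\{1,2\}$. To see this, multiply the conductance of each special edge by a separate formal variable for each of its two directions. The principal minor omitting $i$ is then the generating function for which special edges a tree uses, and in which directions. Taking the Schur complement divides this minor by the determinant of the eliminated block, which contains none of the variables.

Because the samples for the two roots are independent, the law of $S'$ is unchanged.

### E. Discretizing the scales

The conductances and learned offsets are still real numbers of unlimited range. We now show that their overall scales can be chosen from a short list. Let $\Gamma$ and $1/\eta$ be positive integers, to be fixed below. Let $G$ consist of the non-input edges of the reduced graph.

Choose a maximum-conductance spanning forest of $G$. The *anchor* $j(e)$ of an edge $e\in G$ is a weakest edge on the forest path between its ends. Then
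$$c_e\le c_{j(e)},\qquad R_e\le n/c_{j(e)}. \tag{S4}$$
Delete the edges with $c_e<e^{-\Gamma}c_{j(e)}$. Each appears in the random tree with probability at most $ne^{-\Gamma}$. The deletion therefore changes $\mu$ by at most $N_ene^{-\Gamma}$ in total variation. The forest survives, so Equation (S4) remains true. Let each input edge be its own anchor.

List the log-conductances of the forest edges and input edges at $\mathbf x=0$ as $z\in\mathbb R^p$, where $p\le n+L$. Consider the affine functions
$$(z_j+x^m_j)-(z_k+x^m_k)-\eta l,\qquad l\in\mathbb Z,\quad|\eta l|\le2\Gamma,$$
for all $j,k,m$, with $x^m_j=0$ on forest edges. Their signs divide $\mathbb R^p$ into cells. Choose one representative of each cell in advance, independently of the labeling.

Replace $z$ by the representative $z^*$ of its cell, keeping the ratio of each conductance to that of its anchor. The order of the forest conductances is preserved, so Equation (S4) again remains true.

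**Lemma 3.** *For every pattern, this replacement changes $\mu$ by at most $2N_e^2e^{-\Gamma}+e^{np\eta}-1$ in total variation.*

*Proof.* Sort the numbers $z_j+x_j^m$, and cut them into blocks at gaps larger than $2\Gamma$. The vector $z^*$ gives the same order and the same blocks. Consecutive gaps within a block change by at most $\eta$. Hence $z_j^*-z_j$ varies by at most $p\eta$ across a block.

Assign each edge to the block of its anchor. In both weightings, an edge in a higher block has conductance at least $e^\Gamma$ times that of an edge in a lower block.

Call a tree *improvable* if exchanging one of its edges for an edge from a higher block gives another tree. For a fixed pair of edges, this exchange is injective and multiplies the weight by at least $e^\Gamma$. Improvable trees therefore have total probability at most $N_e^2e^{-\Gamma}$ in either weighting.

The other trees are the maximum spanning trees when edges are ranked by block. They all contain the same number of edges from each block. On these trees, the ratio of the two weights varies by at most a factor $e^{np\eta}$. The two conditional laws are thus within distance $e^{np\eta}-1$, and the lemma follows. ∎

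### F. Counting descriptions

Apply Theorem 2 to the modified graph $G$, with widths $h_e=\eta/c_{j(e)}$ and with $X$ the input edges under a given pattern. By Equation (S4), $\kappa\le N_e\eta$, and every kept edge has $k_e\le\rho n/\eta$.

For each pattern, the law of a tree drawn from the sketch differs from the tree law of Section S3 D by at most
$$N_ene^{-\Gamma}+2N_e^2e^{-\Gamma}+(e^{np\eta}-1)+ne^{-\rho}+N_e\eta .$$
Since $n,p,J=O(L)$ and $N_e=O(L^2)$, we can make this at most $\varepsilon/(2J)$ by choosing $\Gamma,\rho=O(\ln L)$ and $1/\eta=L^{O(1)}$. These choices do not depend on the labeling.

The description of the labeling has two parts.

1. **A header** gives $n$, $p$, the cell of $z$, the threshold $t''$, and the ends and forces $F'_e$ of the input edges. By Equation (S3), the cells are defined by $L^{O(1)}$ affine functions, so there are $L^{O(L)}$ cells. The threshold has $O(A/\gamma)$ possible values, and each force has at most $2K+1$. There are thus $L^{O(L)}$ headers.
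2. **A list of $2J$ independent sketches** gives, for each kept edge, its ends, its force $F'_e$, the index of its anchor, and $k_e$. Each entry has $L^{O(1)}$ possible values. The expected total number of entries is at most $2J(\rho n+\kappa)=O(\Lambda L\ln L)$.

From this description, the decoder knows all the intervals and, for each pattern, all the input conductances. It can draw one tree from each sketch and evaluate $\operatorname{sign}(S'-t'')$, answering $+1$ in case of a failure or a tie. For a fixed pattern, the $2J$ trees are independent when the sketches are random. Averaged over sketches and patterns, this test errs with probability at most $3\varepsilon$.

Make the decoder deterministic by having it return the more probable answer of the test. This at most doubles the average error. By Markov's inequality, more than $N/4$ answers are wrong with probability at most $24\varepsilon<1/2$. The number of entries exceeds twice its mean with probability at most $1/2$. Some choice of sketches avoids both events.

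Each of the $2^N-2$ non-constant labelings is therefore within Hamming distance $N/4$ of the output of one of $\exp(O(\Lambda L\ln^2L))$ descriptions. A Hamming ball of this radius has at most $2^{0.82N}$ points, so
$$2^N-2\le2^{0.82N}\exp\big(O(\Lambda L\ln^2L)\big).$$
Hence $N=O(\Lambda L\ln^2L)$, which completes the proof of Theorem 1. ∎

### G. Inputs that shift forces

Suppose that patterns also add prescribed amounts to the forces on the input edges, and that the total driving is at most $A$ under each pattern. Equation (4) and Sections S3 A and S3 B apply unchanged.

In Section S3 C, sample only the forces on non-input edges. For each input edge, record its force under the first pattern, rounded to the nearest multiple of $\gamma/(32L)$. This takes one of $O(LA/\gamma)=L^{O(1)}$ values and determines the force under every pattern to the same accuracy. The rounding changes $S'$ by at most $\gamma/64$. The test retains its sign because $\gamma/8+\gamma/32+\gamma/64<\gamma/4$. The remaining steps are identical, so the upper bound in Equation (2) still holds.
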